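# Decentralized Online Exp-Concave Optimization over Lossy Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Zhang and Wan recently obtained $\mathcal O(\log^2T)$ regret for decentralized online optimization of exp-concave losses, with an algorithm that keeps the agents' decisions within $1/\mathrm{poly}(T)$ of one another. We ask whether such agreement is needed, and what it costs when each message is lost independently with probability $p\in(0,1/2]$. On every connected network and every convex body, we prove that the minimax regret is
$$\frac{Nd}{8\alpha\kappa\log(1/p)}\,\log^2T+\mathcal O(\log T\log\log T).$$
Here $N$ counts the agents, $d$ is the dimension, $\alpha$ is the exp-concavity parameter, and $\kappa$ is the edge connectivity of the network. Thus an arbitrarily small loss probability changes the order of the regret, which does not happen for convex or strongly convex losses. The leading term depends on the minimum cut, and not on the spectral gap or the diameter. The lower bound is a quantitative two generals' argument, and the upper bound learns each scale of the decision with a different delay. Finally, we show that $\mathcal O(\log T)$ regret is restored if the losses are smooth, or if the adversary is oblivious and the agents randomize.

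## 1 Introduction

In decentralized online convex optimization (D-OCO), each of $N$ agents sees gradients of its own losses, exchanges messages with its neighbors, and is evaluated on the sum of all the agents' losses (Yan et al., 2013; Hosseini et al., 2013). The optimal regret over $T$ rounds has order $\sqrt T$ for convex losses and $\log T$ for strongly convex losses (Wan et al., 2024). Both orders survive random link failures (Lei et al., 2020). In these two classes the decisions move slowly, so an agent with slightly outdated information still plays close to everyone else.

Exp-concave losses were treated only recently. Qiu et al. (2026) proved that their Decentralized Online Newton Step (D-ONS) has regret $\mathcal O(Nd(1-\sigma_2)^{-1/2}\log^2T)$, where $1-\sigma_2$ is the spectral gap, and gave a lower bound with a single logarithm. The second logarithm arises because D-ONS gossips until the agents agree up to $\mathcal O((NT)^{-2})$. Over reliable links, agents can also agree by forwarding their observations and using them at a prearranged round. If messages can be lost, however, acting simultaneously on new information is the two generals' problem, which has no exact solution. We therefore ask:

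> *Must agents agree in order to exploit exp-concavity, and what does agreement cost when messages can be lost?*

**Our contributions.** We show that agreement is necessary in the worst case, and determine its cost including the leading constant.

- We give a deterministic algorithm with expected regret at most $(1+o(1))\frac{Nd\log^2T}{8\alpha\kappa\log(1/p)}$ (Theorem 1). It waits a long time before making a coarse change to the decision, and a short time before making a fine one.

- We prove a matching lower bound on every connected graph (Theorem 2). It allows unlimited computation, unlimited message length and shared randomness. In particular, two agents in one dimension already suffer $\Omega(\log^2T)$ regret. To our knowledge, all earlier lower bounds for D-OCO with exp-concave losses have order $\log T$.

- We identify what the second logarithm depends on (Theorem 3). An efficient algorithm has $\mathcal O(\log T)$ regret for smooth losses. It also has $\mathcal O(\log T)$ regret for arbitrary exp-concave losses chosen obliviously, provided the agents randomize so that their decisions agree in distribution.

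### 1.1 Related Works

**Decentralized online convex optimization.** The closest work is Qiu et al. (2026), which assumes reliable links. Lei et al. (2020) study convex and strongly convex losses on Erdős–Rényi networks. Achddou et al. (2024) allow agents to be randomly unavailable, and Yan and Cao (2024) study a constrained multi-task problem with link failures. In these three works, failures affect the constants in the bounds but not their order in $T$.

**Online learning with curved losses.** Logarithmic regret for exp-concave losses is due to Hazan et al. (2007). Foster and Simchowitz (2020) and Simchowitz (2020) showed that it can force the decisions to travel a distance polynomial in $T$. This phenomenon underlies our lower bound, although our problem has no movement cost. Our first algorithm borrows three devices: interleaved copies for delayed feedback (Weinberger and Ordentlich, 2002), exponential weights on a tree of covers (Cesa-Bianchi et al., 2017), and charging the movement of a subtree to its parent (Bartal et al., 1997). Our second algorithm uses the local-norm analysis of delayed Newton steps (Qiu et al., 2025, 2026). Bounding logarithmic-loss regret from below by mutual information is classical (Merhav and Feder, 1998).

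**Agreement with unreliable messages.** The two generals' problem goes back to Akkoyunlu et al. (1975) and Gray (1978), and Halpern and Moses (1990) related it to common knowledge. Varghese and Lynch (1996) study randomized protocols, and Fraigniaud et al. (2026) study consensus under stochastic message loss. From this literature we take the idea of deleting messages backwards in time.

## 2 Preliminaries

The agents are the vertices of a connected undirected graph $\mathcal G=([N],E)$ with $N\ge2$. Its diameter is $\Delta$. Its edge connectivity $\kappa$ is the least number of edges whose removal disconnects it.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has diameter at most $D$, and has the origin in its interior.

**Assumption 2.** Each local loss $f_{t,i}$ is differentiable on $\mathcal X$ with $\|\nabla f_{t,i}\|\le G$, and $e^{-\alpha f_{t,i}}$ is concave.

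**Definition 1 (D-OCO over lossy links).** Fix $p\in(0,1/2]$. Round $t\in[T]$ has four steps.

1. Each agent $i$ chooses $x_i(t)\in\mathcal X$.
2. The adversary, who has seen everything so far, chooses $f_{t,1},\dots,f_{t,N}$.
3. Each agent $i$ observes $g_i(t)=\nabla f_{t,i}(x_i(t))$.
4. Each agent sends an arbitrary message to each neighbor. Every message is lost with probability $p$, independently of all other messages and of the past. The sender is not notified.

The agents know $\mathcal G,p,\mathcal X,G,\alpha$ and $T$. The regret of agent $i$ and the minimax regret are
$$\mathrm{Reg}_{T,i}=\max_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^N\big(f_{t,j}(x_i(t))-f_{t,j}(x)\big),\qquad 
\mathcal R_T=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}\ \max_i\ \mathbb E\,\mathrm{Reg}_{T,i}.$$
For a deterministic algorithm, steps 1 and 2 may equally be simultaneous, since the past determines the decisions. An adversary is *oblivious* if it fixes all losses in advance.

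Our algorithms communicate by *flooding*. The *record* of agent $j$ in round $t$ is $(x_j(t),g_j(t))$, and each message contains every record its sender holds. Agent $j$ *reaches* $i$ in a range of rounds if $j=i$, or if messages are delivered along a path from $j$ to $i$ at strictly increasing rounds of that range. Define
$$\tau_i(t)=\min\{n\ge1:\text{every agent reaches $i$ in rounds }t-n,\dots,t-1\},$$
using fictitious independent link states for rounds $s\le0$. At the start of round $t$, agent $i$ holds all records of rounds $1,\dots,s$ exactly when $s\le t-\tau_i(t)$.

Let $\mathcal F_t$ be the history before step 4 of round $t$, taken to be trivial for $t\le0$. The event $\{\tau_i(t)>n\}$ depends only on the links in rounds $t-n,\dots,t-1$, which are independent of $\mathcal F_{t-n}$. Put
$$q=p^\kappa,\qquad \theta=\log(1/q),\qquad \tau(t)=\max_i\tau_i(t),\qquad \phi(n)=\sum_{i=1}^N\Pr(\tau_i(t)>n).$$

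**Lemma 1.** For all $n\ge0$ and $\varepsilon\in(0,1/4]$,
$$\phi(n)\le N^2(q\varepsilon)^{-N}\Big(\frac q{1-\varepsilon}\Big)^n\qquad\text{and}\qquad\phi(n)\le N^22^\Delta(3/4)^n.$$

The proof is in Appendix A.

**Other notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $[x,y]$ for a line segment. Logarithms are natural. Terms written $\mathcal O(\log\log T)$ or $\mathcal O(\log T\log\log T)$ refer to $T\to\infty$ with all other parameters fixed.

## 3 The Minimax Regret over Lossy Links

### 3.1 Upper Bound

If agents use information only once it is $L$ rounds old, they disagree with probability roughly $q^L$, and the delay multiplies the regret by $L$. A disagreement about a fine detail of the decision is cheap, so fine details can use a smaller $L$. We organize the scales in a tree.

Let $T\ge16$ and $K=\lceil\log_2T\rceil$. Enclose $\mathcal X$ in a cube of side $D$. The nodes at level $k\in\{0,\dots,K\}$ are the dyadic subcubes of side $D2^{-k}$ that meet $\mathcal X$, so each node has at most $2^d$ children. We identify each leaf with a fixed point of $\mathcal X$ in its cube. Set
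$$B=\alpha GD,\quad C=6\sqrt d\,e^{3B},\quad \eta=\frac K{K+1},\quad \nu=\frac1{K\sqrt T},\quad \rho_k=\max\{2^{-k},T^{-1/2}\},$$
$$\bar q=\frac q{1-1/K},\qquad Z=N^2(K/q)^N,\qquad L_k=\left\lceil\frac{\log(ZC\rho_k/\nu)}{\log(1/\bar q)}\right\rceil.\tag{1}$$
The delays $L_k$ are nonincreasing in $k$. For a node $v$ at level $k$, write $L_v=L_k$ and $\rho_v=\rho_k$. The following quantities are functions of the records.

- **Step 1: Surrogate loss.** Define
$$W_t(x)=1+\frac\alpha N\sum_{j=1}^N\langle g_j(t),x_j(t)-x\rangle,\qquad \ell_t(x)=-\log W_t(x).$$
Exp-concavity makes $W_t$ positive on $\mathcal X$; see (5).

- **Step 2: Delayed weights.** Each internal node $v$ has a distribution $w_t^v$ on its children. It is uniform for all $t\le L_v$, and for $t\ge1$,
$$w^v_{t+L_v}(c)\propto w_t^v(c)\,e^{-\eta\tilde\ell_t(c)}.\tag{2}$$
Its movement is $m_t(v)=\|w^v_{t+L_v}-w^v_t\|_1$, which is zero for $t\le0$.

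- **Step 3: Penalized node losses.** At a leaf $u$, set $\tilde\ell_t(u)=\ell_t(u)$. At an internal node, set
$$\tilde\ell_t(v)=-\log\sum_cw_t^v(c)\,e^{-\tilde\ell_t(c)}+\nu\,m_{t-L_v}(v).\tag{3}$$

By induction, $w_t^v$ depends only on the records of rounds up to $t-L_v$. An agent that lacks some of them falls back on an earlier weight vector.

> **Algorithm 1: Multiscale delayed weights for agent $i$**
>
> For $t=1,\dots,T$:
> 1. For each internal node $v$, set $\hat w^v=w^v_{t'}$. Here $t'$ is the largest of $t,\,t-L_v,\,t-2L_v,\dots$ such that the agent holds all records of rounds up to $t'-L_v$.
> 2. Set $\hat x^u=u$ at leaves, and $\hat x^v=\sum_c\hat w^v(c)\,\hat x^c$ at internal nodes.
> 3. Play $x_i(t)=\hat x^{\mathrm{root}}$, observe $g_i(t)$, and flood.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 guarantees, for every adversary and every agent $i$,
$$\mathbb E\,\mathrm{Reg}_{T,i}\le\frac N\alpha\Big(1+\frac{d\log2}{\eta}\sum_{k=0}^{K-1}L_k\Big)+NGD\sqrt d
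\ \le\ \frac{Nd\log^2T}{8\alpha\kappa\log(1/p)}+\mathcal O(\log T\log\log T).$$

Algorithm 1 takes time $T^{\mathcal O(d)}$. Theorem 3(c) gives a polynomial-time algorithm with the same order of regret and a larger constant.

### 3.2 Analysis of Algorithm 1

Let $\mu_t(v)$ be the product of the weights $w_t$ along the path from the root to $v$. Define the reference decision, the disagreement, and the average penalty by
$$y_t=\sum_{u\text{ leaf}}\mu_t(u)\,u,\qquad e_t=\max_j\|x_j(t)-y_t\|,\qquad P_t=\nu\sum_{v\text{ internal}}\mu_t(v)\,m_{t-L_v}(v).$$
The analysis consists of three lemmas, proved in Appendix B. The first separates learning from agreement.

**Lemma 2.** For every agent $i$,
$$\mathrm{Reg}_{T,i}\le\frac N\alpha\max_{u\text{ leaf}}\sum_t\big(\ell_t(y_t)-\ell_t(u)\big)+3NG\sum_te_t+NGD\sqrt d.$$

The second shows that each level pays only for its own delay, and that the penalties leave a negative term.

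**Lemma 3.** For every leaf $u$,
$$\sum_t\big(\ell_t(y_t)-\ell_t(u)\big)\le\frac{d\log2}\eta\sum_{k=0}^{K-1}L_k+\frac12-\frac{e^{-2B}}2\sum_tP_t.$$

The third shows that this negative term pays for the disagreement.

**Lemma 4.** For every $t$, $\ \mathbb E\,e_t\le\dfrac{\sqrt d\,D}{C}\Big(\mathbb E P_t+\dfrac1T\Big)$.

The constant $1/8$ can be read from (1). Resolution $e^{-s}$ receives delay about $(\frac12\log T-s)/\theta$, so the leading term is
$$\frac{Nd}\alpha\int_0^{\frac12\log T}\frac{\frac12\log T-s}{\theta}\,ds=\frac{Nd\log^2T}{8\alpha\theta}.$$

### 3.3 Lower Bound

**Theorem 2.** For every connected graph with $N\ge2$, every $p\in(0,1/2]$, every $\mathcal X$ satisfying Assumption 1, and all $G,\alpha>0$,
$$\mathcal R_T\ge\frac{Nd\log^2T}{8\alpha\kappa\log(1/p)}-\mathcal O(\log T\log\log T).$$

Theorems 1 and 2 together give the formula in the abstract. We outline the argument here; the full proof is in Appendix B.1.

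We start from random losses whose gradients have a small size $\epsilon$. To agent $j$'s loss we add a convex penalty with constant slope that vanishes on the segment from $x_j(t)$ to the comparator. The agent's feedback does not change, so the algorithm never detects the penalty. The other agents pay it, and the regrets of two agents increase by a constant times the total distance between their decisions.

Now take two agents on opposite sides of a minimum cut. We show that if their decisions respond by an amount $\delta$ to the last $L$ rounds, then they must differ by about $q^L\delta$ in expectation. Such a response gains at most about $\epsilon\delta$, so it does not pay when $\epsilon\ll q^L$. The agents therefore effectively learn with delay $\log(1/\epsilon)/\theta$. Increasing $\epsilon$ in phases, from about $T^{-1/2}$ to about $1$, produces the integral above.

The proof also covers Erdős–Rényi networks, where a sender does learn that its link failed.

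**Corollary 1.** Suppose instead that each edge fails in both directions at once with probability $p$, independently over edges and rounds. Then $\mathcal R_T=\Theta(\log^2T)$ on every connected graph that is not complete. If two disjoint nonempty vertex sets have no edge between them and each has exactly $\kappa$ boundary edges, then Theorems 1 and 2 hold as stated. This includes trees with $N\ge3$, cycles with $N\ge4$, and two-dimensional grids.

## 4 Recovering Logarithmic Regret

The penalty in Theorem 2 bends sharply, and it is placed at the agent's current decision. We now show that removing either ability restores $\mathcal O(\log T)$ regret.

Let $\beta=\frac12\min\{\frac1{4GD},\alpha\}$ and $\lambda>0$. Define
$$Q_t(x)=\sum_j\Big(\langle g_j(t),x-x_j(t)\rangle+\frac\beta2\langle g_j(t),x-x_j(t)\rangle^2\Big),$$
$$x_t^\star=\arg\min_{x\in\mathcal X}\ \frac\lambda2\|x\|^2+\sum_{s=1}^tQ_s(x),$$
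with $x_t^\star=0$ for $t\le0$.

> **Algorithm 2: Lagged Online Newton Step for agent $i$**
>
> For $t=1,\dots,T$:
> 1. Choose an integer $J_i(t)\ge1$ as in Theorem 3, and let $\Lambda_i(t)=\max\{\tau_i(t),J_i(t)\}$.
> 2. Play $x_i(t)=x^\star_{t-\Lambda_i(t)}$, observe $g_i(t)$, and flood.

The agent always holds the records needed in step 2. If $\tau_i(t)\ge t$, it simply plays $0$.

**Theorem 3.** Under Assumptions 1 and 2, let $T\ge4$ and
$$V=\frac{4Nd}\beta\log\Big(1+\frac{\beta NG^2T}{\lambda d}\Big),\qquad\Gamma=\sum_{n\ge0}\sqrt{\min\{1,\phi(n)\}}=\mathcal O(\Delta+\log N).$$
Algorithm 2 has the following guarantees for every agent $i$.

**(a) Oblivious adversary.** Let $J_i(t)=\max_{j\ne i}\tau'_j$, where the agent draws each $\tau_j'$ afresh and independently from the law of $\tau_j(t)$. Then
$$\mathbb E\,\mathrm{Reg}_{T,i}\le\tfrac12\lambda D^2+\tfrac12\Gamma V.$$

**(b) Smooth losses.** Suppose the gradients are $H$-Lipschitz, $J_i(t)=1$ and $\lambda\ge HN\Gamma$. Against every adversary,
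$$\mathbb E\,\mathrm{Reg}_{T,i}\le\tfrac12\lambda D^2+\tfrac52\Gamma V.$$

**(c) General losses.** Let $J_i(t)=L$, the least integer with $\phi(L)\le1/T$. Then $L\le\theta^{-1}\log T+\mathcal O(\log\log T)$, and against every adversary,
$$\mathbb E\,\mathrm{Reg}_{T,i}\le\tfrac12\lambda D^2+LV+NGD.$$

The regret bound in (c) also holds for $p=0$, where $L=\Delta$. Hence the order of the minimax regret is discontinuous at $p=0$.

One case lies between Theorem 2 and part (a), and we do not settle it: randomized agents facing an adversary who sees the past but not their current decisions.

### 4.1 Analysis of Algorithm 2

A delayed Newton analysis bounds the *local* regret
$$\mathrm{Loc}_T=\max_{x\in\mathcal X}\sum_{t,j}\big(f_{t,j}(x_j(t))-f_{t,j}(x)\big)$$
without any agreement. What remains is the difference
$$\mathrm{Reg}_{T,i}-\mathrm{Loc}_T=\sum_{t,j}\big(f_{t,j}(x_i(t))-f_{t,j}(x_j(t))\big).\tag{4}$$
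In (a), the simulated lags give all agents' decisions the same distribution, so (4) has mean zero. In (b), smoothness bounds (4) by a linear term and squared distances, both of which have logarithmic sums. In (c), the agents agree exactly in each round with probability at least $1-1/T$. Appendix C gives the details.

## Appendix A: Auxiliary Lemmas

**Proof of Lemma 1.** By a union bound over $N^2$ pairs, it suffices to bound the probability that $j$ fails to reach $i$ in $n$ rounds.

Until the set reached by $j$ is all of $[N]$, at least $\kappa$ edges leave it, so it grows in each round with conditional probability at least $1-q$. The time to reach everyone is therefore stochastically dominated by a sum of $N-1$ independent variables $X$ with $\Pr(X=m)=(1-q)q^{m-1}$. For $a=(1-\varepsilon)/q>1$,
$$\mathbb E\,a^X=\frac{(1-q)a}{\varepsilon}\le\frac1{q\varepsilon}.$$
Markov's inequality gives the first bound.

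Along a fixed shortest path, the information advances one edge per round with conditional probability at least $1/2$. The failure probability is thus at most $\Pr(\mathrm{Bin}(n,\frac12)<\Delta)\le2^\Delta\,\mathbb E\,2^{-\mathrm{Bin}(n,1/2)}=2^\Delta(3/4)^n$. ∎

**Lemma 5.** Let $w$ be a probability vector, $\ell$ a real vector, $\eta\in(0,1]$, and $w'(c)\propto w(c)e^{-\eta\ell(c)}$. Then $\|w'-w\|_1\le\max\ell-\min\ell$, and
$$-\log\mathbb E_we^{-\ell}\le-\frac1\eta\log\mathbb E_we^{-\eta\ell}-\frac{1-\eta}{2\eta}\|w'-w\|_1^2.$$

*Proof.* The curve $w_s\propto we^{-s\ell}$ has $\ell_1$ speed $\mathbb E_{w_s}|\ell-\mathbb E_{w_s}\ell|\le\max\ell-\min\ell$, which gives the first claim. By the Gibbs variational principle,
$$-\log\mathbb E_we^{-\ell}\le\mathbb E_{w'}\ell+\mathrm{KL}(w'\|w),\qquad-\tfrac1\eta\log\mathbb E_we^{-\eta\ell}=\mathbb E_{w'}\ell+\tfrac1\eta\mathrm{KL}(w'\|w).$$
Subtract and apply Pinsker's inequality. ∎

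**Lemma 6.** Let $X,Y$ be independent bounded random vectors with $\Pr(X=x_0)\ge q$ and $\Pr(Y=y_0)\ge q$, where $q\le1/2$. Then
$$\mathbb E\|X-Y\|\ge q\max\big\{\|x_0-y_0\|,\ \mathbb E\|X-y_0\|,\ \mathbb E\|x_0-Y\|\big\}.$$

*Proof.* The last two bounds follow by restricting to $\{Y=y_0\}$ or $\{X=x_0\}$. For the first, write $X$ as a mixture of $x_0$, with weight $q$, and some $X'$. Write $Y$ in the same way, with $Y'$ independent of $X'$. Since $(1-q)^2\ge q(1-q)$,
$$\mathbb E\|X-Y\|\ge q^2\|x_0-y_0\|+q(1-q)\,\mathbb E\big[\|x_0-Y'\|+\|Y'-X'\|+\|X'-y_0\|\big]\ge q\|x_0-y_0\|.\qquad∎$$

**Lemma 7.** For all $x,x',u\in\mathbb R^d$, $\ \mathrm{dist}(x,[x',u])+\mathrm{dist}(x',[x,u])\ge\frac12\|x-x'\|$.

*Proof.* By symmetry, assume $\|x-u\|\ge\|x'-u\|$. For any $w\in[x',u]$,
$$\|x'-w\|=\|x'-u\|-\|w-u\|\le\|x-u\|-\|w-u\|\le\|x-w\|.$$
Hence $\|x-x'\|\le2\|x-w\|$. ∎

## Appendix B: Omitted Details from Section 3

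**Proof of Lemma 2.** Concavity of $e^{-\alpha f_{t,j}}$ gives
$$1+\alpha\langle g_j(t),x_j(t)-x\rangle\ge e^{\alpha(f_{t,j}(x_j(t))-f_{t,j}(x))}.$$
Averaging over $j$ and using Jensen's inequality, we obtain for all $x\in\mathcal X$
$$e^{-B}\le W_t(x)\le e^B,\qquad\sum_j\big(f_{t,j}(x_j(t))-f_{t,j}(x)\big)\le-\frac N\alpha\ell_t(x).\tag{5}$$
Moreover, $-\ell_t(y_t)\le W_t(y_t)-1\le\alpha Ge_t$ and $f_{t,j}(x_i(t))\le f_{t,j}(x_j(t))+2Ge_t$. Therefore, for every leaf $u$,
$$\sum_j\big(f_{t,j}(x_i(t))-f_{t,j}(u)\big)\le\frac N\alpha\big(\ell_t(y_t)-\ell_t(u)\big)+3NGe_t.$$
Every $x\in\mathcal X$ is within $\sqrt dD/T$ of a leaf, and replacing $x$ by that leaf costs at most $NGD\sqrt d$ in total. ∎

For a leaf $u$ below a node $v$, let $\Pi_t(v,u)$ be the sum of the penalties $\nu m_{t-L_{v'}}(v')$ over the internal nodes $v'$ on the path from $v$ to $u$. Unrolling (3) gives
$$e^{-\tilde\ell_t(v)}=\sum_{u\text{ below }v}\frac{\mu_t(u)}{\mu_t(v)}\,W_t(u)\,e^{-\Pi_t(v,u)},\qquad0\le\Pi_t(v,u)\le2K\nu=\frac2{\sqrt T}.\tag{6}$$

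**Proof of Lemma 3.** Fix an internal node $v$ and a child $c$. Let $M_t=-\frac1\eta\log\mathbb E_{w_t^v}e^{-\eta\tilde\ell_t}$. By (2), these terms telescope on each residue class modulo $L_v$. Each class starts with weight at least $2^{-d}$ on $c$, so
$$\sum_tM_t\le\sum_t\tilde\ell_t(c)+\frac{L_vd\log2}\eta.$$
Since $(1-\eta)/\eta=1/K$, Lemma 5 gives
$$\tilde\ell_t(v)\le M_t-\frac{m_t(v)^2}{2K}+\nu m_{t-L_v}(v).$$
We have $\sum_tm_{t-L_v}(v)\le\sum_tm_t(v)$, and $\nu m-\frac{m^2}{2K}\le\frac{K\nu^2}2=\frac1{2KT}$ for every $m$. Thus
$$\sum_t\tilde\ell_t(v)\le\sum_t\tilde\ell_t(c)+\frac{L_vd\log2}\eta+\frac1{2K}.$$
Adding these inequalities along the path from the root to $u$ yields
$$\sum_t\tilde\ell_t(\mathrm{root})\le\sum_t\ell_t(u)+\frac{d\log2}\eta\sum_{k<K}L_k+\frac12.\tag{7}$$

Now apply (6) at the root. The $\mu_t$-average of $\Pi_t(\mathrm{root},\cdot)$ over the leaves is $P_t$. The average of $W_t$ is $W_t(y_t)$, because $W_t$ is affine. Using (5) and $e^{-s}\le1-s/2$ on $[0,1]$,
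$$e^{-\tilde\ell_t(\mathrm{root})}\le W_t(y_t)-\tfrac12e^{-B}P_t\le W_t(y_t)\exp\big(-\tfrac12e^{-2B}P_t\big).$$
Hence $\ell_t(y_t)\le\tilde\ell_t(\mathrm{root})-\frac12e^{-2B}P_t$, and the lemma follows from (7). ∎

**Proof of Lemma 4.** By (1), $Z\bar q^{L_k}\le\nu/(C\rho_k)$. Also $\bar q\le2/3$ and $Z\ge1$. Lemma 1 with $\varepsilon=1/K$ therefore gives
$$\phi(L_k)\le\frac\nu{C\rho_k},\qquad\sum_{n\ge2}\phi(nL_k)\le3Z\bar q^{2L_k}\le\frac{3\nu^2}{C^2\rho_k^2}.\tag{8}$$

Next we bound a single movement. By (5), $\ell_t$ is $\alpha Ge^B$-Lipschitz on $\mathcal X$, and the cube $v$ has diameter at most $\sqrt dD\rho_v$. By (6), the losses $\tilde\ell_t(c)$ of the children of $v$ differ by at most $\sqrt dBe^B\rho_v+2/\sqrt T\le C\rho_v$. Lemma 5 gives
$$m_t(v)\le C\rho_v.\tag{9}$$

Fix an agent and a round $t$. Define $y^v$ like $\hat x^v$, but with the weights $w_t^v$, so that $y^{\mathrm{root}}=y_t$. Then
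$$y^v-\hat x^v=\sum_cw_t^v(c)(y^c-\hat x^c)+\sum_c\big(w_t^v(c)-\hat w^v(c)\big)\hat x^c.$$
In the last sum the coefficients add to zero and all points lie in the cube $v$. Its norm is thus at most $\sqrt dD\rho_v\|w_t^v-\hat w^v\|_1$. The agent omits the update (2) of round $t-nL_v$ only if $\tau(t)>nL_v$. Unrolling the recursion gives a bound common to all agents:
$$e_t\le\sqrt dD\sum_{v\text{ internal}}\mu_t(v)\,\rho_v\sum_{n\ge1}\mathbf 1\{\tau(t)>nL_v\}\,m_{t-nL_v}(v).$$

Consider the terms with $n=1$. The ancestors of $v$ have delays at least $L_v$, so $\mu_t(v)m_{t-L_v}(v)$ is $\mathcal F_{t-L_v}$-measurable. It is therefore independent of $\{\tau(t)>L_v\}$. By (8), these terms have total expectation at most $\frac{\sqrt dD}C\mathbb EP_t$.

For $n\ge2$ this independence can fail, and we use (9) instead. The weights $\mu_t(v)$ sum to one on each level. By (8), these terms have total expectation at most
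$$\sqrt dD\sum_{k<K}C\rho_k^2\cdot\frac{3\nu^2}{C^2\rho_k^2}=\frac{3\sqrt dD}{CKT}\le\frac{\sqrt dD}{CT}.\qquad∎$$

**Proof of Theorem 1.** By the choice of $C$,
$$3NG\cdot\frac{\sqrt dD}C=\frac N\alpha\cdot\frac{Be^{-3B}}2\le\frac N\alpha\cdot\frac{e^{-2B}}2.$$
Substitute Lemmas 3 and 4 into Lemma 2. The terms $\mathbb EP_t$ have a nonpositive total coefficient, and the first inequality of the theorem follows.

For the second, $\log(1/\bar q)=\theta-\mathcal O(1/K)$ and $\log(ZCK)=\mathcal O(\log\log T)$. Hence, uniformly in $k$,
$$L_k\le\theta^{-1}\max\{0,\tfrac12\log T-k\log2\}+\mathcal O(\log\log T).$$
Comparison with an integral gives
$$\log2\sum_{k\ge0}\max\{0,\tfrac12\log T-k\log2\}\le\tfrac18\log^2T+\tfrac12\log T.$$
Since $1/\eta=1+1/K$, the claim follows. ∎

### B.1 Omitted Details in Section 3.3

**Proof of Theorem 2.** Fix an algorithm and let $T$ be large. Let $(S_1,S_2)$ be a minimum cut, and relabel the agents so that $1\in S_1$ and $2\in S_2$. Choose $r>0$ with $[-r,r]^d\subset\mathcal X$. Set
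$$\gamma=\tfrac14\min\{1,\alpha GD\},\quad\zeta=\frac1{\log T},\quad M=\Big\lfloor\frac{\log T}{2\theta}\Big\rfloor,\quad n=\Big\lfloor\frac T{dM^2}\Big\rfloor,\quad\epsilon_L=\frac{\gamma\zeta q^L}{64N}.$$

*Step 1: Base losses.* The game runs through phases $L=M,M-1,\dots,1$, in this order. Phase $L$ has $dn$ blocks of $L$ rounds, and each coordinate is assigned to $n$ of them. Any remaining rounds have zero loss and are omitted from all sums.

Draw $u$ uniformly from $[-r,r]^d$. For a block $z$ with phase $L$ and coordinate $k$, draw a label $Y_z\in\{\pm1\}$, independently given $u$, with
$$\Pr(Y_z=y\mid u)=\tfrac12\big(1+\epsilon_Lyu^{(k)}/D\big),$$
where $u^{(k)}$ is the $k$-th coordinate. Also draw an independent mask $\chi_z\in\{0,1\}$ with $\Pr(\chi_z=0)=\zeta$. Put $Y_{z,j}=\chi_zY_z$ for $j\in S_2$, and $Y_{z,j}=Y_z$ for all other $j$. The mask keeps the two sides from coordinating through their common label. For $t$ in block $z$, define
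$$h_{t,j}(x)=-\frac1\alpha\log\Big(1+\frac{\epsilon_LY_{z,j}x^{(k)}}D\Big),\qquad h_t=\sum_jh_{t,j}.$$

*Step 2: Hidden penalties.* Let
$$\varphi_{t,j}(x)=\sqrt{\mathrm{dist}(x,[x_j(t),u])^2+(D/T)^2}-D/T.$$
This function is convex, continuously differentiable and $1$-Lipschitz, with values in $[0,D]$ on $\mathcal X$. Its value and gradient vanish on $[x_j(t),u]$. The adversary plays
$$f_{t,j}(x)=-\frac1\alpha\log\Big(1+\frac{\epsilon_LY_{z,j}x^{(k)}}D-\frac{\gamma\varphi_{t,j}(x)}D\Big).$$
The argument of the logarithm is concave, lies in $[\frac12,\frac54]$, and is $2\gamma/D$-Lipschitz. So $f_{t,j}$ is $\alpha$-exp-concave and $\|\nabla f_{t,j}\|\le4\gamma/(\alpha D)\le G$.

At $x_j(t)$, the functions $f_{t,j}$ and $h_{t,j}$ have the same gradient. The algorithm therefore runs exactly as it would on the base losses. Its decisions are functions of the labels, the masks, the link states and its own random bits.

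We have $f_{t,j}(u)=h_{t,j}(u)$ and $f_{t,j}\ge h_{t,j}+\frac\gamma{2\alpha D}\varphi_{t,j}$. By Lemma 7,
$$\varphi_{t,2}(x_1(t))+\varphi_{t,1}(x_2(t))\ge\tfrac12\|x_1(t)-x_2(t)\|-2D/T.$$
Taking $u$ as the comparator gives
$$\mathrm{Reg}_{T,1}+\mathrm{Reg}_{T,2}\ge\sum_t\Big(\sum_{i=1}^2\big[h_t(x_i(t))-h_t(u)\big]+\frac\gamma{4\alpha D}\|x_1(t)-x_2(t)\|\Big)-\frac\gamma\alpha.\tag{10}$$

*Step 3: The two generals' argument.* Fix a round $t$ in block $z$ of phase $L$. We construct $\tilde x(t)\in\mathcal X$, depending only on the link states, the random bits, and the labels and masks of earlier blocks, such that
$$\mathbb E\|x_i(t)-\tilde x(t)\|\le\frac4{\zeta q^L}\,\mathbb E\|x_1(t)-x_2(t)\|,\qquad i=1,2.\tag{11}$$

Let $m<L$ be the number of rounds of the block that precede $t$. For $0\le s\le m$, let $X_i^s$ be the decision agent $i$ would make in round $t$ on the base losses if every message entering $S_i$ from outside, after the first $s$ rounds of the block, were lost. All other randomness is unchanged, so $X_i^m=x_i(t)$. Put $\delta_s=\mathbb E\|X_1^s-X_2^s\|$.

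For $s\ge1$, condition on all randomness except the fates of the messages entering $S_1$ or $S_2$ in the $s$-th round of the block. Then $X_1^{s-1}$ and $X_2^{s-1}$ are constants. In the run defining $X_i^s$, the set $S_i$ hears nothing from outside after that round. So $X_i^s$ depends only on the fates of the messages entering $S_i$, and $X_1^s,X_2^s$ are conditionally independent. With probability at least $q$, all messages entering $S_i$ in that round are lost, and then $X_i^s=X_i^{s-1}$. Applying Lemma 6 and averaging gives
$$\max\big\{\delta_{s-1},\ \mathbb E\|X_1^s-X_2^{s-1}\|,\ \mathbb E\|X_2^s-X_1^{s-1}\|\big\}\le\delta_s/q.$$
In particular, $\delta_s\le q^{s-m}\delta_m$.

Let $\tilde x(t)$ be the value of $X_2^0$ when $\chi_z$ is set to $0$. In that run, the agents of $S_2$ see zero losses and receive nothing from outside during the block. So $\tilde x(t)$ has the required dependence. Neither $X_1^0$ nor $\tilde x(t)$ depends on $\chi_z$, and restricting to $\{\chi_z=0\}$ gives $\delta_0\ge\zeta\,\mathbb E\|X_1^0-\tilde x(t)\|$.

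Now start from $X_i^m$ and lower the superscript one step at a time, switching agents at each step. At superscript $0$, move to $X_1^0$ if necessary, and then to $\tilde x(t)$. The triangle inequality gives
$$\mathbb E\|x_i(t)-\tilde x(t)\|\le\sum_{s=1}^m\frac{\delta_s}q+\delta_0+\frac{\delta_0}\zeta\le\Big(3+\frac1\zeta\Big)q^{-m}\delta_m,$$
which proves (11).

The function $h_t$ is $\frac{2N\epsilon_L}{\alpha D}$-Lipschitz, and our choice of $\epsilon_L$ gives
$$2\cdot\frac{2N\epsilon_L}{\alpha D}\cdot\frac4{\zeta q^L}=\frac\gamma{4\alpha D}.$$
So in expectation, the distance term in (10) pays for replacing both decisions by $\tilde x(t)$:
$$\max_i\mathbb E\,\mathrm{Reg}_{T,i}\ge\sum_t\mathbb E\big[h_t(\tilde x(t))-h_t(u)\big]-\frac\gamma{2\alpha}.\tag{12}$$

*Step 4: Information.* Let $\tilde P(y)=\frac12(1+\epsilon_Ly\,\tilde x(t)^{(k)}/D)$. The number of agents with $Y_{z,j}\ne0$ has mean at least $(1-\zeta)N$ and is independent of $(u,Y_z,\tilde x(t))$. The distribution $\tilde P$ depends only on the earlier labels $Y_{<z}$ and on randomness independent of $u$ and all labels. Hence $\mathbb E[-\log\tilde P(Y_z)]$ is at least the conditional entropy of $Y_z$ given $Y_{<z}$, and
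$$\mathbb E\log\frac{\Pr(Y_z\mid u)}{\tilde P(Y_z)}\ge I(u;Y_z\mid Y_{<z})\ge0.$$
It follows that
$$\mathbb E\big[h_t(\tilde x(t))-h_t(u)\big]\ge\frac{(1-\zeta)N}\alpha\,I(u;Y_z\mid Y_{<z}).\tag{13}$$

Let $L(z)$ be the length of block $z$. The blocks with $L(z)\ge L$ form an initial segment, so the chain rule gives
$$\sum_zL(z)\,I(u;Y_z\mid Y_{<z})=\sum_{L=1}^MI\big(u;(Y_z)_{z:L(z)\ge L}\big).\tag{14}$$
The average of the $n$ labels of phase $L$ and coordinate $k$, multiplied by $D/\epsilon_L$, estimates $u^{(k)}$ with mean squared error at most $D^2/(n\epsilon_L^2)$. Since Gaussians maximize differential entropy for a given second moment, the $L$-th term on the right of (14) is at least
$$d\log(2r)-\frac d2\log\frac{2\pi eD^2}{n\epsilon_L^2}=d\Big(\frac12\log T-L\theta\Big)-\mathcal O(\log\log T),$$
uniformly in $L$. The sum over $L\le M$ is $\frac{d\log^2T}{8\theta}-\mathcal O(\log T\log\log T)$. Combining this with (12)–(14) and $\zeta=1/\log T$ proves the theorem. ∎

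**Proof of Corollary 1.** The proof of Lemma 1 uses only independence across distinct edges and rounds, so Theorem 1 is unchanged.

For the lower bound, let $S_1,S_2$ be disjoint nonempty sets with no edge between them and at most $\kappa'$ boundary edges each. Their boundaries are disjoint. So the fates of the messages entering the two sets in a round are independent, and each set is cut off with probability at least $p^{\kappa'}$. Step 3 uses nothing else about the cut. Theorem 2 therefore holds with $\kappa'$ in place of $\kappa$. In a graph that is not complete, two nonadjacent vertices provide such sets. For the three examples, take two leaves, two nonadjacent vertices, and two opposite corners, respectively. ∎

## Appendix C: Omitted Details from Section 4

**Proof of Theorem 3.** The estimate $\Gamma=\mathcal O(\Delta+\log N)$ follows from the second bound of Lemma 1. Define
$$A_t=\lambda I+\beta\sum_{s\le t}\sum_jg_j(s)g_j(s)^\top,\qquad\xi_t=2\sum_j\|g_j(t)\|_{A_t^{-1}},$$
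with $\xi_t=0$ for $t\le0$. Since $\mathrm{tr}(A_t^{-1}(A_t-A_{t-1}))\le\log\frac{\det A_t}{\det A_{t-1}}$, telescoping and Cauchy–Schwarz give
$$\sum_{t,j}\|g_j(t)\|^2_{A_t^{-1}}\le\frac V{4N},\qquad\sum_t\xi_t^2\le V.\tag{15}$$

*Stability.* The objective defining $x_t^\star$ is quadratic with Hessian $A_t$. For $0\le t'<t$, the first-order optimality conditions at $x^\star_{t'}$ and $x_t^\star$ imply
$$\|x^\star_{t'}-x_t^\star\|_{A_t}^2\le\sum_{s=t'+1}^t\langle\nabla Q_s(x^\star_{t'}),x^\star_{t'}-x_t^\star\rangle.$$
Because $1+\beta GD\le2$ and $A_s\preceq A_t$, we have $\|\nabla Q_s(x^\star_{t'})\|_{A_t^{-1}}\le\xi_s$. Thus
$$\|x_i(t)-x_t^\star\|_{A_t}\le\sum_{n\ge0}\mathbf 1\{\Lambda_i(t)>n\}\,\xi_{t-n}.$$
The event $\{\Lambda_i(t)>n\}$ is independent of $\mathcal F_{t-n}$, and hence of $\xi_{t-n}$. Suppose its probability is at most $\psi(n)$ for all $i,t$, and put $\Psi=\sum_{n\ge0}\sqrt{\psi(n)}$. Minkowski's inequality and (15) give
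$$\mathbb E\sum_t\|x_i(t)-x_t^\star\|^2_{A_t}\le\Psi^2V.\tag{16}$$
By Cauchy–Schwarz, (15) and (16), every fixed map $\pi:[N]\to[N]$ satisfies
$$\mathbb E\sum_{t,j}\langle g_j(t),x_{\pi(j)}(t)-x_t^\star\rangle\le\tfrac12\Psi V.\tag{17}$$

*Local regret.* Lemma 3 of Hazan et al. (2007) states that, under Assumptions 1 and 2,
$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac\beta2\langle\nabla f(x'),x-x'\rangle^2\qquad\text{for all }x,x'\in\mathcal X.$$
So $\sum_j(f_{t,j}(x_j(t))-f_{t,j}(x))\le-Q_t(x)$. The be-the-leader inequality $\sum_tQ_t(x_t^\star)\le\frac\lambda2\|x\|^2+\sum_tQ_t(x)$ then gives
$$\mathrm{Loc}_T\le\tfrac12\lambda D^2+\sum_{t,j}\langle g_j(t),x_j(t)-x_t^\star\rangle.\tag{18}$$
By (17), $\mathbb E\,\mathrm{Loc}_T\le\frac12\lambda D^2+\frac12\Psi V$.

*Part (a).* We have $\Pr(\Lambda_i(t)\le n)=\prod_j\Pr(\tau_j(t)\le n)$, which does not depend on $i$. A union bound lets us take $\Psi=\Gamma$. For $n\ge1$, the event $\{\Lambda_i(t)=n\}$ is independent of $\mathcal F_{t-n}$, and hence of $x^\star_{t-n}$. Since the losses are fixed in advance,
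$$\mathbb Ef_{t,j}(x_i(t))=\sum_{n\ge1}\Pr(\Lambda_i(t)=n)\,\mathbb Ef_{t,j}(x^\star_{t-n})$$
is the same for every $i$. So (4) has mean zero, and the claim follows.

*Part (b).* Again we may take $\Psi=\Gamma$. By smoothness, each term of (4) is at most $\langle g_j(t),x_i(t)-x_j(t)\rangle+\frac H2\|x_i(t)-x_j(t)\|^2$. Adding (18) gives
$$\mathrm{Reg}_{T,i}\le\tfrac12\lambda D^2+\sum_{t,j}\langle g_j(t),x_i(t)-x_t^\star\rangle+H\sum_{t,j}\big(\|x_i(t)-x_t^\star\|^2+\|x_j(t)-x_t^\star\|^2\big).$$
The first sum has expectation at most $\Gamma V/2$, by (17) with $\pi\equiv i$. By (16) and $A_t\succeq\lambda I$, the last term has expectation at most $2HN\Gamma^2V/\lambda\le2\Gamma V$.

*Part (c).* The bound on $L$ follows from Lemma 1 with $\varepsilon=1/\log T$. In each of $\lfloor n/L\rfloor$ disjoint windows of $L$ rounds, every agent reaches every other with probability at least $1-1/T$, independently across windows. We may therefore take $\psi(n)=T^{-\lfloor n/L\rfloor}$, which gives $\Psi\le2L$. Whenever $\tau(t)\le L$, all agents play $x^\star_{t-L}$. Hence (4) has expectation at most $T\phi(L)\cdot NGD\le NGD$. ∎
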